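# The sex-equal score of a random stable marriage instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how equally a stable matching can treat the two sides when $n$ men and $n$ women have complete, independent, uniformly random preference lists. The *sex-equal score* of a matching is the absolute difference between the men's and the women's total ranks. Let $S_n$ be its minimum over all stable matchings. We prove three results. Firstly, $S_n/n$ converges in distribution to a positive random variable $S$. More generally, the signed differences of all stable matchings, on the scale $n$, converge locally to a random closed set of measure zero, built from a scaling limit of the rotation poset. Secondly, $\mathbb P(S\le\varepsilon)=\varepsilon^{\delta+o(1)}$ as $\varepsilon\to0$, where $\delta=0.086\ldots$ is the exponent in Erdős' multiplication table problem. Thirdly, with probability tending to 1, the sex-equal and balanced stable matchings are both unique and are the same matching. This accounts for an experimental observation of Cooper and Manlove.

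## 1 Introduction

### 1.1 Background

In an instance of the Stable Marriage problem, each of $n$ men and $n$ women ranks the whole of the opposite side. A perfect matching is *stable* if no man and woman prefer each other to their partners. Gale and Shapley [6] showed that one always exists, but their algorithm returns the best stable matching for one side, which is also the worst for the other.

Let $c_U(M)$ be the sum of the ranks that the men give their partners in $M$, and define $c_W(M)$ likewise for the women. The *imbalance* of $M$ is $\Delta(M)=c_U(M)-c_W(M)$. Table 1 lists three standard ways of selecting a fair stable matching from these costs.

| Type | Quantity minimised | Complexity |
|---|---|---|
| Egalitarian | $c_U+c_W$ | Polynomial [8] |
| Balanced | $\max\{c_U,c_W\}$ | NP-hard [4] |
| Sex-equal | $\lvert c_U-c_W\rvert$ | NP-hard [10] |

*Table 1. Cost-based notions of fairness.*

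Throughout, the preference lists are independent and uniformly random, and $S_n$ is the minimum of $|\Delta(M)|$ over stable $M$. Pittel showed that the expected number of stable matchings is asymptotic to $e^{-1}n\ln n$ [15]. He also showed that, with high probability, their cost pairs lie close to the hyperbola $c_Uc_W=n^3$ and fill out its central part [16]. This determines the optimal egalitarian and balanced scores to first order, as $2n^{3/2}$ and $n^{3/2}$. For the sex-equal score it gives $S_n\le n^{5/4+o(1)}$ (see the summary in [17]). We know of no earlier lower bound.

### 1.2 Motivation

Cooper and Manlove [1] compared six notions of fairness on random instances with $n\le1000$. Two features of their data call for an explanation.

The first is the size of the optimal sex-equal score, which averages 265 when $n=1000$. Heuristically, of order $n$ stable matchings have imbalance $O(n^{3/2})$. If these imbalances were spread evenly, $S_n$ would be of order $\sqrt n$.

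The second is that balanced and sex-equal stable matchings performed almost identically under every measure tested. The two problems are different in general: McDermid found an instance in which they have no common solution [14, p. 110].

### 1.3 Contribution

We determine the scaling limit of the rotation poset near the fair stable matchings, and obtain three consequences.

- The sex-equal score has order exactly $n$, and $S_n/n$ has a limit law (Theorem 1). The imbalances cluster on a set of measure zero, which is why the heuristic above fails.
- The limiting probability that $S_n\le\varepsilon n$ is $\varepsilon^{\delta+o(1)}$ as $\varepsilon\to0$ (Theorem 2), where
$$\delta=1-\frac{1+\ln\ln2}{\ln2}=0.086\ldots$$
- With probability tending to 1, the two NP-hard problems in Table 1 have the same unique solution (Theorem 3).

Several ingredients come from earlier work. Our first-moment estimates follow Knuth [11], Pittel [15, 16], and Lennon and Pittel [13]. We analyse Gusfield's search for rotations [7] by deferred decisions, as in [12, 16]. The search turns out to behave like a loop-erased walk on a complete graph, whose length scales to the Rayleigh process of Evans, Pitman and Winter [3]. The rotations are then ordered like a heap of cycles [18], as in Wilson's cycle popping [19].

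The constant $\delta$ is known from the work of Erdős, Tenenbaum and Ford on divisors (see [5]). Our treatment of subset sums adapts the approach of Eberhard, Ford and Green [2] to invariant sets of random permutations.

### 1.4 Structure of the paper

Section 2 recalls rotations. Section 3 constructs the limit and states Theorems 1 and 2, and Section 4 states Theorem 3. Section 5 compares the results with published data, and Section 6 gives open problems. The proofs are in Appendices A–D.

## 2 Structure of stable matchings

Let $M$ be stable. The *successor* of man $i$ is the first woman after $M(i)$ on his list who prefers him to her partner, if there is one. The *successor graph* has an arc from each woman to the successor of her partner. Its directed cycles give the *rotations exposed* in $M$. *Eliminating* a rotation moves each of its men to his successor. This produces a stable matching with larger $c_U$ and smaller $c_W$.

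We use the following facts [8, 9].

**(F1)** The rotations form a poset whose closed (that is, downward closed) subsets correspond bijectively to the stable matchings. The subset $\mathcal R(M)$ consists of the rotations eliminated on the way from the man-optimal matching to $M$. Union corresponds to $M\vee M'$, which gives each man the worse of his two partners. Intersection corresponds to $M\wedge M'$, which gives him the better.

**(F2)** The order is generated by the following relations $\rho\prec\rho'$ between distinct rotations, where $i$ is a man and $j$ is a woman.

- *Type 1:* $\rho$ moves $i$ to $j$, and $\rho'$ moves him away from her.
- *Type 2:* $\rho$ moves $j$ from below $i$ to above $i$ on her list, and $\rho'$ moves $i$ from above $j$ to below $j$ on his list.

**(F3)** If $M$ and $M'$ are stable, then both match the men who prefer $M$ with the women who prefer $M'$.

## 3 Limit law for the sex-equal score

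### 3.1 Description of the limit

Let $\Phi$ be a unit-rate Poisson process on $\mathbb R\times(0,\infty)$. The stationary *Rayleigh process* [3] is
$$H_t=\min\{h+t-u:(u,h)\in\Phi,\ u\le t\}.$$
It rises at unit speed and, when at height $h$, jumps at rate $h$ to a uniform point of $(0,h)$. It satisfies $\mathbb P(H_t>h)=e^{-h^2/2}$.

We call the jumps *loops*. They play the part of rotations. A loop $\lambda$ has a *time* $t_\lambda$, a *level* $h_\lambda=H_{t_\lambda}$ and a *size* $s_\lambda=H_{t_\lambda-}-H_{t_\lambda}$. Its *parent* is the first later loop of lower level. We draw arcs of two kinds.

1. Each loop has an arc to its parent.
2. Given $H$, each pair with $t_\lambda<t_\mu$ independently has a *random arc* $\lambda\to\mu$ with probability $1-e^{-s_\lambda s_\mu}$.

Let $\mathcal P$ be the poset in which $\lambda\preceq\mu$ when there is a directed path from $\lambda$ to $\mu$. An *ideal* is a closed subset of $\mathcal P$ other than $\emptyset$ and $\mathcal P$. One example is $\mathcal I_t=\{\lambda:t_\lambda\le t\}$.

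Write $w(A)$ for the total size of a set $A$ of loops. The *position* of an ideal is
$$\operatorname{pos}(\mathcal I)=t-H_t+w(\mathcal I\setminus\mathcal I_t)-w(\mathcal I_t\setminus\mathcal I),$$
which does not depend on $t$. Let $K$ be the set of all positions, and put
$$S=\sqrt2\,\operatorname{dist}(0,K).$$
Lemma 4 shows that almost surely all positions are finite and $K$ is closed. The law of $K$ is translation invariant.

### 3.2 Convergence and lower tail

**Theorem 1.** *For a uniformly random instance of size $n$, let $K_n=\{\Delta(M)/(\sqrt2\,n):M\text{ stable}\}$. As $n\to\infty$, the function $\operatorname{dist}(\cdot,K_n)$ converges in distribution to $\operatorname{dist}(\cdot,K)$ in the locally uniform topology. In particular, $S_n/n$ converges in distribution to $S$. Moreover, $\mathbb ES_n/n\to\mathbb ES<\infty$. Almost surely $K$ has Lebesgue measure zero and $S>0$, and the law of $S$ has no atoms.*

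**Theorem 2.** *As $\varepsilon\to0$, we have $\mathbb P(S\le\varepsilon)=\varepsilon^{\delta+o(1)}$.*

Theorem 2 is proved in Appendix B and Theorem 1 in Appendix D. The approximation of the rotation poset by $\mathcal P$ is Proposition 8.

Informally, $\delta$ arises as follows. Near a given position, the number $N$ of loops larger than $\varepsilon$ that can be freely included or excluded is roughly Poisson with mean $\ln(1/\varepsilon)$. Their $2^N$ subset sums can fill an interval to precision $\varepsilon$ only if $N\ge\log_2(1/\varepsilon)$. This event has probability $\varepsilon^{\delta+o(1)}$.

## 4 Balanced stable matchings

**Theorem 3.** *With probability tending to 1, a uniformly random instance of size $n$ has exactly one sex-equal stable matching and exactly one balanced stable matching, and the two are equal.*

The proof is in Appendix D. Both objectives select the endpoint of a gap in $K$, and we show that such an endpoint comes from only one ideal. The lattice operations then turn approximate agreement into equality.

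## 5 Comparison with experiments

Table 2 rescales data of Cooper and Manlove [1], who used 500 instances of each size. We ran no new experiments.

| $n$ | 100 | 200 | 500 | 1000 |
|---|---|---|---|---|
| Sex-equal stable matching | 0.326 | 0.332 | 0.285 | 0.265 |
| Balanced stable matching | 0.360 | 0.360 | 0.310 | 0.284 |

*Table 2. Mean sex-equal score divided by $n$.*

The growth is close to linear, although the ratios still drift and should not be read as estimates of $\mathbb ES$. At each of these sizes, the reported mean number of optimal matchings of either type is 1.0, in line with Theorem 3.

## 6 Future work

We have described $S$ by a construction, but have no formula for its distribution or its mean. By analogy with [2, 5], one may ask whether $\mathbb P(S\le\varepsilon)$ has order $\varepsilon^\delta(\ln(1/\varepsilon))^{-3/2}$. The rate of convergence in Theorem 3 is also open, as is the behaviour under incomplete or correlated preferences.

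## A Properties of the limit poset

In the appendices, $c$ denotes a positive constant that may change between occurrences. We write ${\downarrow}F$ and ${\uparrow}F$ for the downward and upward closures of $F$. We need three facts about $H$.

**(R1)** A Rayleigh process started at time 0 from any height can be coupled to agree with the stationary one from time $t$ onwards, with probability at least $1-e^{-t^2/2}$. Indeed, if both are driven by $\Phi$, they agree after any point $(u,h)$ with $h<u$.

**(R2)** Jumps of size in $ds$ occur at rate $\mathbf 1\{s<H_{t-}\}\,ds$, so the points $(t_\lambda,s_\lambda)$ have mean measure $e^{-s^2/2}\,dt\,ds$. Adding conditionally independent Poisson points on $\{s\ge H_{t-}\}$ gives a unit-rate Poisson process $\Pi$. Its restriction to $t>0$ is independent of $H_0$, and a point $(t,s)\in\Pi$ is a loop exactly when $s<H_{t-}$.

**(R3)** Call a loop *big* if its size is at least 1. A given time interval of length $t$ contains at least $ct$ big loops with probability $1-O(e^{-ct})$. Indeed, $[u,u+3]$ contains a big loop if $\Phi$ has just one point in $[u,u+3]\times(0,2)$ and this point lies in $[u+2,u+3]\times(0,1)$. These events are independent for disjoint intervals.

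**Lemma 4.** *Almost surely the following hold.*

*(a) For each loop $\lambda$, the loops incomparable with $\lambda$ have finite total size.*

*(b) For each loop $\lambda$, all but finitely many random arcs at $\lambda$ can be deleted without changing $\mathcal P$.*

*(c) All positions are finite. For each $r$, the ideals with position in $[-r,r]$ agree with $\mathcal I_0$ outside one set of finite total size, and they form a compact space under the metric $w(\mathcal I\triangle\mathcal I')$. In particular, $K$ is closed.*

*Proof.* Condition on $H$ and fix $\lambda$. By (R3), for all but finitely many $\mu$ there are at least $c|t_\mu|$ big loops between $\lambda$ and $\mu$ in time. The probability that none of them has random arcs with both $\lambda$ and $\mu$ is at most
$$\pi_\mu=\exp(-c_\lambda|t_\mu|\min\{s_\mu,1\})$$
for some $c_\lambda>0$. By (R2), the sum $\sum_\mu s_\mu\exp(-\kappa|t_\mu|\min\{s_\mu,1\})$ has finite mean for each fixed $\kappa>0$. Hence $\sum_\mu s_\mu\pi_\mu<\infty$ almost surely, which gives (a).

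A random arc between $\lambda$ and $\mu$ is independent of these two-arc paths and has probability at most $s_\lambda s_\mu$. By the Borel–Cantelli lemma, all but finitely many random arcs at $\lambda$ are accompanied by such a path. Induction on the number of intervening loops shows that these arcs can be deleted simultaneously. This gives (b).

An ideal containing $\lambda$ and omitting $\mu$ lies between ${\downarrow}\lambda$ and $\mathcal P\setminus{\uparrow}\mu$. By (a), both of these differ from $\mathcal I_0$ by finite total size, so positions are finite.

Let $\lambda_t$ be the first loop after time $t$. The laws of $\operatorname{pos}({\downarrow}\lambda_t)-t$ and $\operatorname{pos}(\mathcal P\setminus{\uparrow}\lambda_t)-t$ do not depend on $t$. So there almost surely exist $\lambda,\mu$ with $\operatorname{pos}(\mathcal P\setminus{\uparrow}\lambda)<-r$ and $\operatorname{pos}({\downarrow}\mu)>r$. Every ideal with position in $[-r,r]$ contains $\lambda$ and omits $\mu$. Compactness follows from a diagonal argument and dominated convergence. ∎

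A *gap* is a connected component of $\mathbb R\setminus K$.

**Lemma 5.** *Almost surely, each endpoint of a gap is the position of exactly one ideal.*

*Proof.* Suppose that $\operatorname{pos}(\mathcal I)$ is the left endpoint of a gap of length $g$. Then $w({\downarrow}\mu\setminus\mathcal I)\ge g$ for every $\mu\notin\mathcal I$. Since $w(\mathcal I_t\setminus\mathcal I)\to0$ as $t\to-\infty$, the complement of $\mathcal I$ has an earliest loop, and so is generated by its minimal elements. These are pairwise incomparable and have size at least $g$, so there are finitely many by Lemma 4(a). Thus $\mathcal I=\mathcal P\setminus{\uparrow}F$ with $F$ finite. Dually, an ideal at a right endpoint is ${\downarrow}F$ with $F$ finite.

It suffices to show that distinct ideals of these two forms have distinct positions. By stationarity, we need only treat pairs that differ at a loop of positive time. Index the loops in time order, and let $\lambda$ be the $k$th loop after time 0.

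Given the previous level $h'$ (initially $H_0$) and the past, the size and level of the next loop have density $\exp(-((s+h)^2-h'^2)/2)$ on $\{s,h>0:\ s+h>h'\}$. Condition on $(H_t)_{t\le0}$, on all levels, on all sizes except $s_\lambda$, and on all random arcs not at $\lambda$. Then $s_\lambda$ still has a density, while the parent arcs are determined.

By Lemma 4(b), only countably many orders remain possible. Hence there are only countably many possible pairs of ideals of the two forms. For a pair differing at $\lambda$, equality of positions holds for at most one value of $s_\lambda$, and so has probability zero. ∎

## B Proof of Theorem 2

Let $p(\varepsilon)=\mathbb P(\operatorname{dist}(0,K)\le\varepsilon)$. It suffices to show that $p(\varepsilon)=\varepsilon^{\delta+o(1)}$. By stationarity, for every $r>0$,
$$2r\,p(\varepsilon)=\mathbb E\operatorname{Leb}\{z\in[-r,r]:\operatorname{dist}(z,K)\le\varepsilon\}.\tag{1}$$

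Put $T=1/\varepsilon$ and $\ell=\ln T$. An event is *negligible* if its probability is $O(\varepsilon^C)$ for every $C$. We discard negligible events as they arise. In particular, we assume that $H\le\ell$ on $[-T^2,T^2]$.

### B.1 Upper bound

Put $R=\ell^{1.1}$, $Q=\ell^{11}$ and $k_0=\ell/\sqrt{\ln\ell}$. A Poisson variable of mean $O(\ell^{0.9})$ exceeds $k_0$ with negligible probability.

We shall use the following consequence of (R2). Suppose that, given $H$ and some of the arcs, loops are selected independently with probabilities at most $f(t_\lambda,s_\lambda)$, where $f$ is deterministic. Then the selected loops are dominated by a Poisson process of intensity $f$.

Call an ideal *central* if its position is in $[-1,1]$. Call a loop *displaced* if it lies in $\mathcal I\triangle\mathcal I_0$ for some central $\mathcal I$. We count the possible restrictions of central ideals to the times $[-T,T]$.

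**Step 1: a first bound on displaced loops.** Let $\beta$ be the first big loop after time $10R$. By (R3), $t_\beta\le11R$. Reveal the random arcs between $\beta$ and the other big loops, each of which has probability at least $1-e^{-1}$. By (R3) and Chernoff's bound, for every $t\notin[9R,12R]$ at least $c|t-10R|$ big neighbours of $\beta$ have times between $t$ and $t_\beta$.

A loop incomparable with $\beta$ has no random arc with any of the intervening neighbours. For different loops these conditions concern different pairs. Hence the loops outside $[9R,12R]$ that are incomparable with $\beta$ are dominated by a Poisson process of intensity $e^{-cs|t-10R|}$.

For a Poisson process of intensity $e^{-csu}\,du\,ds$ on $u\ge d$, the total size $W$ satisfies $\mathbb Ee^{cdW/2}=2^{1/c}$. Therefore
$$W\le\ell^2/d\quad\text{outside a negligible event.}\tag{2}$$
It follows that $\operatorname{pos}({\downarrow}\beta)\ge9R-\ell-\ell^2/R>1$. So no central ideal contains $\beta$, and every displaced loop after time $12R$ is incomparable with $\beta$. The mirror argument shows that every central ideal contains the last big loop before $-10R$.

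Consequently, the displaced loops with $|t|>12R$ are dominated by a Poisson process of intensity $e^{-cs|t|}$. This has three consequences.

- Those with $|t|>T$ have total size at most $2\ell^2\varepsilon$, by (2).
- At most $k_0$ have $12R<|t|\le3Q$, as the corresponding Poisson mean is $O(\ln\ell)$.
- Each one with $Q\le|t|\le T$ has $s\le\ell^2/|t|$, as the Poisson mean of the remaining region is $O(\ell e^{-c\ell^2})$.

Call a loop with $Q\le|t|\le T$ *thin* if $s\le\ell^2/|t|$, and *thick* otherwise. Thus no thick loop is displaced. By (R2), there are at most $\ell^4$ thin loops. Each has size at most $a=\ell^2/Q$, so their total size is at most 1.

**Step 2: times in $[-12R,12R]$.** By (R2), this interval contains at most $\ell^3$ loops, of which at most $k_0$ are smaller than $\ell^{-0.2}$. Let $k=\lceil\ell^{3/4}\rceil$. The probability that some $k$ of the others span no random arc is at most $\ell^{3k}\exp(-\binom k2\ell^{-0.4})$, which is negligible. So these loops contain at most $2^{k_0}(\ell^3+1)^k=e^{o(\ell)}$ antichains. The restriction of an ideal is determined by its maximal elements, so there are $e^{o(\ell)}$ possible restrictions.

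**Step 3: times in $[-T,-3Q]$.** Call a thin loop of negative time an *echo* if its level is within $a$ of 0 or of the level of an earlier thin loop.

Let $\mu$ be displaced, with $t_\mu\in[-T,-3Q]$. Then $\mu$ is thin, and a central ideal that omits $\mu$ also omits its parent $\nu$. There are two cases.

- Suppose that $t_\nu>-Q$. Outside an event of probability $e^{-\ell^2}$, the process $\Phi$ has a point in $[-2Q,-Q]\times(0,a)$. This forces $h_\mu\le a$, so $\mu$ is an echo.
- Suppose that $t_\nu\le-Q$. Then $\nu$ is displaced and hence thin, so all its children have levels in $(h_\nu,h_\nu+a]$. Thus $\nu$ is an echo, as are all its thin children except possibly the earliest.

The number of such $\mu$ is therefore at most twice the number of echoes.

Echoes occur at rate at most $\ell^2/|t|$, and only while $H_{t-}$ lies in one of at most $\ell^4+1$ intervals of length $4a$. For each dyadic block $[-2d,-d]$ with $Q\le d\le T$, (R2) shows that there are at most $2\ell d$ jumps. Between two jumps, $H$ spends time at most $4a$ in each of the intervals. Summing over $O(\ell)$ blocks, the integrated rate of echoes is
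$$O\big(\ell\cdot(\ell^2/d)\cdot\ell d\cdot\ell^4a\big)=O(\ell^{10}/Q),$$
which is at most 1 for small $\varepsilon$. By a time change, a counting process stopped when its integrated rate reaches 1 is dominated by a Poisson variable of mean 1. So there are at most $k_0$ echoes.

**Step 4: times in $[3Q,T]$.** Let $N$ count the loops $(t,s)$ in this range that receive no random arc from a thick loop in $[Q,t)$. Every displaced loop in the range is counted. These thick loops have total size at least $t-Q-\ell-1\ge t-2Q$, on an event depending only on $H$. On that event, $N$ is dominated by a Poisson variable of mean
$$\int_{3Q}^T\int_0^\infty e^{-s(t-2Q)}\,ds\,dt\le\ell.$$

**Conclusion.** By Steps 1–4, the set $K\cap[-1,1]$ is covered by $e^{o(\ell)}2^N$ intervals of length $2\ell^2\varepsilon$. Apply (1) with $r=1/2$, together with $\min\{1,x\}\le x^\theta$ for $0\le\theta\le1$. Up to a negligible term,
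$$p(\varepsilon)\le\exp\big((2^\theta-1-\theta+o(1))\ell\big).$$
Choosing $2^\theta=1/\ln2$ gives $p(\varepsilon)\le\varepsilon^{\delta+o(1)}$.

### B.2 Lower bound

Condition on $H_0\le1$, an event of fixed positive probability. The loops in $(0,t)$ then have total size at most $t+1$. Give the points of $\Pi$ independent uniform marks in $[0,1]$. We may generate the random arcs so that a loop $(t,s)$ with $t>0$ and mark below $e^{-s(t+1)}$ receives none from $(0,t)$.

Let $m=\lfloor\sqrt\ell\rfloor$, $q=\lfloor\ell/(m\ln2)\rfloor-1$ and $b=\varepsilon2^{mq}$, so that $4^{-m}<b\le2^{-m}$. A point of $\Pi$ is *chosen* if $1\le t\le T^2$, $\varepsilon\le s<b$, and its mark is below $e^{-s(t+1)}$. The chosen sizes form a Poisson process of intensity $(1+o(1))\,ds/s$, uniformly on $[\varepsilon,b)$.

Let $E$ be the event that each block $[\varepsilon2^{m(i-1)},\varepsilon2^{mi})$, for $1\le i\le q$, contains exactly $m$ chosen sizes. By Stirling's formula,
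$$\mathbb P(E)=\exp\big(mq(1+\ln\ln2-\ln2+o(1))\big)=\varepsilon^{\delta+o(1)}.$$
Given $E$, the chosen points are independent, their times have densities at most 1, and a size in block $i$ has density at most $1/(\varepsilon2^{m(i-1)})$. The other points of $\Pi$ remain Poisson.

With conditional probability $1-O(\ell^2b)$, no chosen $(t,s)$ has another point of $\Pi$ in $[t-s,t)\times(0,\ell]$. Then $H$ does not jump in $[t-s,t)$. Hence $(t,s)$ is a loop, and it has no children, because its level is at least that of the preceding loop. Every subset of the chosen points can therefore be added to $\mathcal I_0$. So $K\cap[-1,1]$ contains a translate of their set of subset sums.

Consider two subsets whose highest differing block is $i$. Their sums are within $\varepsilon$ with probability at most $2\cdot2^{-m(i-1)}$. Given the first subset, there are at most $2^{mi}$ choices for the second. The expected number of ordered pairs with sums within $\varepsilon$ is thus at most $2^{mq}(1+2q2^m)$.

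By the Markov and Cauchy–Schwarz inequalities, with conditional probability at least $1/2$ the sums occupy at least
$$\frac{2^{mq}}{2(1+2q2^m)}=\varepsilon^{-1+o(1)}$$
cells of a grid of mesh $\varepsilon$. Now (1) with $r=2$ gives $p(\varepsilon)\ge\varepsilon^{\delta+o(1)}$. ∎

## C Approximating the rotation poset

An event holds *quite surely* (q.s.) if it fails with probability $O(n^{-C})$ for every $C$. The notation $\tilde O$ hides a fixed power of $\ln n$.

Generate the instance from independent uniform variables $X_{ij},Y_{ij}\in[0,1]$. Man $i$ ranks the women by increasing $X_{ij}$, and woman $j$ ranks the men by increasing $Y_{ij}$. The *values* in a matching $M$ are $x_i=X_{i,M(i)}$ and $y_j=Y_{M(j),j}$. Put
$$X=\sum_ix_i,\qquad Y=\sum_jy_j,\qquad D=\frac{X-Y}{\sqrt2},\qquad p_j=\frac{y_j}Y.$$
Each rotation raises $X$ and lowers $Y$. Its *weight* is the increase in $D$, and we also use $w$ for the total weight of a set of rotations.

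### C.1 Estimates for all stable matchings

**Lemma 6.** *Q.s., every stable matching satisfies the following.*

*(a) $XY=n+\tilde O(\sqrt n)$, $\max x_i=\tilde O(X/n)$, $\max p_j=\tilde O(1/n)$ and $n\sum p_j^2=2+\tilde O(n^{-1/2})$.*

*(b) Both $|c_U/n-X|$ and $|c_W/n-Y|$ are $\tilde O(n^{-1/4})(1+|D|)$.*

*(c) If $D\le\sqrt n$, then each man $i$ has a successor $j$ with $X_{ij}=\tilde O(n^{-1/2})$, and each simple path in the successor graph has $\tilde O(\sqrt n)$ vertices.*

*Proof.* (a) Label the couples $1,\dots,n$. The value vectors of the stable matchings have mean measure $n!\prod_{i\ne j}(1-x_iy_j)\,dx\,dy$. The region $X,Y\le2$ has mass at most $4^n/n!$.

On $Y\ge2$, the product is at most $\prod_ie^{-\xi_i}$, where $\xi_i=x_i(Y-y_i)$. Also $\prod_i(Y-y_i)^{-1}\le e^2Y^{-n}$. So the measure is dominated by the product of three measures: $e^2n\,dY/Y$ on $[2,n]$, the uniform law for $(p_j)$ on the simplex, and the law of independent standard exponentials $(\xi_i)$. This product has mass $O(n\ln n)$.

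A uniform point of the simplex is a normalised vector of independent exponentials. Q.s., $n$ such exponentials have maximum $\tilde O(1)$, sum $n+\tilde O(\sqrt n)$ and sum of squares $2n+\tilde O(\sqrt n)$. This gives (a) on $Y\ge2$, together with its analogue with the sexes exchanged. The region $X\ge2$ is symmetric.

As the expected number of stable matchings is $O(n\ln n)$, it now suffices to prove that (b) and (c) hold q.s. conditionally on a given matching being stable with given values satisfying (a). Under this conditioning, the pairs $(X_{ij},Y_{ij})$ with $i\ne j$ are independent. Each is uniform on the unit square with $[0,x_i]\times[0,y_j]$ removed, and $x_iy_j=\tilde O(1/n)$.

(b) The variable $c_U-n$ is a sum of independent indicators, with mean
$$\sum_{i\ne j}\frac{x_i(1-y_j)}{1-x_iy_j}=nX-XY+\tilde O(X).$$
By (a), $1/2\le X\le n$, so Chernoff's bound gives $c_U=nX+\tilde O(\sqrt{nX})$. Now use $X\le\sqrt{XY}+\sqrt2|D|$. The argument for $c_W$ is the same.

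(c) Here $Y\ge c\sqrt n$ and $x_i=\tilde O(n^{-1/2})$. For $g=o(1)$ and $j\ne i$, the event $\{x_i<X_{ij}<x_i+g,\ Y_{ij}<y_j\}$ has probability between $gy_j$ and $2gy_j$. Taking $g=\ln^2n/Y$ gives the first assertion. Taking $g=1/Y$ shows that $j$ is the successor of $i$ with probability at least $cp_j$. Successors of different men are independent.

Follow the graph from a given vertex. At each step there is probability at least $c$ of reaching a woman with $p_j\ge1/(2n)$. So q.s. the path either closes within $\sqrt n$ steps or collects $p$-mass at least $c/\sqrt n$. In the second case it q.s. closes within another $\sqrt n\ln^2n$ steps. ∎

By (c), a stable matching with $D\le\sqrt n$ has an exposed rotation. So the woman-optimal matching has $D>\sqrt n$, and by symmetry the man-optimal one has $D<-\sqrt n$. When $D\le\sqrt n$, each exposed rotation has weight $\tilde O(Y/\sqrt n)=\tilde O(1+|D|/\sqrt n)$. Hence q.s., along every maximal sequence of eliminations and for every $z\in[-\sqrt n,0]$,
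$$\text{the first matching with }D\ge z\text{ has }D=z+\tilde O(1).\tag{3}$$

The next lemma says that the middle of the lattice is close to a chain.

**Lemma 7.** *Q.s., all stable $M,M'$ with $|D(M)|,|D(M')|\le\sqrt n$ satisfy*
$$w(\mathcal R(M)\setminus\mathcal R(M'))\cdot w(\mathcal R(M')\setminus\mathcal R(M))=\tilde O(1).$$

*Proof.* Let $A$ and $B$ be the sets of men preferring $M$ and $M'$ respectively, with sizes $a$ and $b$. Let $A'$ and $B'$ be their sets of partners, as in (F3). By Lemma 6(a), we may restrict to pairs in which all values are $\tilde O(n^{-1/2})$. The two weights are then $\tilde O(b/\sqrt n)$ and $\tilde O(a/\sqrt n)$, so it suffices to prove that $ab=\tilde O(n)$.

In this proof, write the two values of man $i$ as $x_i$ and $x_i+u_i$, and those of woman $j$ as $y_j$ and $y_j+v_j$, where $u_i,v_j\ge0$. Put $\bar X=\sum x_i=X(M\wedge M')$ and $\bar Y=\sum y_j=Y(M\vee M')$. By Lemma 6(a), we may assume that both lie in $[1/2,O(\sqrt n)]$.

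A pair outside $M\cup M'$ blocks at least one of the matchings with probability
$$x_iy_j+u_iy_j+x_iv_j+u_iv_j\mathbf 1\{(i,j)\in(A\times B')\cup(B\times A')\}.$$
The same expression sums to $\tilde O(1)$ over $M\cup M'$. So, given the values, both matchings are stable with probability at most
$$\exp\Big(\tilde O(1)-\bar X\bar Y-\bar Y\sum_iu_i-\bar X\sum_jv_j-\sum_{i\in A}u_i\sum_{j\in B'}v_j\Big).$$

Let $k=a+b$. There are at most $n!^2/(n-k)!$ choices for $(M,M',A,B)$. Integrate first over $u$ and $v$, and then over $x$ and $y$ with given sums. The expected number of pairs is at most
$$e^{\tilde O(1)}n^2\iint\frac{(\bar X\bar Y)^{n-k}e^{-\bar X\bar Y}}{(n-k)!}\;\mathbb E\exp\Big(-\frac{\Gamma_a\Gamma_b}{\bar X\bar Y}\Big)\,\frac{d\bar X\,d\bar Y}{\bar X\bar Y},$$
where $\Gamma_a$ and $\Gamma_b$ are independent gamma variables of shapes $a$ and $b$.

The first fraction is a Poisson probability, so is at most 1. As $\bar X\bar Y=O(n)$, the expectation is at most $e^{-ca}+e^{-cb}+e^{-cab/n}\le3e^{-cab/n}$. The whole bound is therefore $\exp(\tilde O(1)-cab/n)$. Summing over those $a,b$ for which $ab/n$ exceeds a sufficiently large power of $\ln n$ completes the proof. ∎

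### C.2 The coupling

Let $L=\exp\sqrt{\ln n}$ and $\Lambda=\sqrt L$. Both are $n^{o(1)}$, and both exceed every fixed power of $\ln n$ for large $n$.

**Proposition 8.** *The instance and $\mathcal P$ can be coupled so that the following holds with probability $1-O(L^{-1/4})$. There are stable matchings $M^-$ and $M^+$ with $\mathcal R(M^-)\subseteq\mathcal R(M^+)$, and an order isomorphism*
$$\mathcal I_\Lambda\setminus\mathcal I_{-\Lambda}\longrightarrow\mathcal R(M^+)\setminus\mathcal R(M^-),\qquad\lambda\mapsto\rho_\lambda.$$
*Up to errors whose absolute values sum to at most $n^{-1/5}$, we have $D(M^-)=\operatorname{pos}(\mathcal I_{-\Lambda})$, and each $\rho_\lambda$ raises $X$ and lowers $Y$ by $s_\lambda/\sqrt2$.*

*Proof.* In Steps 1–4 we discard events of probability $O(n^{-c})$.

**Step 1: the search.** Men read their lists in order, and reading an entry reveals both $X_{ij}$ and $Y_{ij}$. First run the Gale–Shapley algorithm. Then maintain a stable matching and a simple path $j_0,\dots,j_q$ in its successor graph, where $j_0$ is a fixed woman.

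The partner of $j_q$ reads on until he finds his successor. If she is not on the path, append her. If she is $j_r$, eliminate the rotation on $j_r,\dots,j_q$ and cut the path back to $j_r$. If $r>0$ and $j_r$ prefers her new partner to the partner of $j_{r-1}$, remove $j_r$ as well. Since women only improve, no entry that has been passed over needs to be reconsidered.

Pause at the first matching $M^*$ with $D\ge-L$, after updating the path. Let $f_i$ be the last value $X_{ij}$ read by man $i$. By Lemma 6 and (3), q.s. the following hold:

- $M^*$ satisfies Lemma 6(a), and $D(M^*)=-L+\tilde O(1)$;
- $q=\tilde O(\sqrt n)$, and every $f_i$ is $\tilde O(n^{-1/2})$;
- each man and each woman occurs in $\tilde O(\sqrt n)$ of the entries read.

The last property holds because q.s. each row and column of $(X_{ij})$ has $\tilde O(\sqrt n)$ entries of size $\tilde O(n^{-1/2})$.

Condition on a history with these properties. The unread pairs of man $i$ are uniform on $(f_i,1)\times(0,1)$, and all unread pairs are independent. From now on, $y_j$, $p_j$ and $Y^*=\sum y_j=\sqrt n+n^{o(1)}$ refer to $M^*$.

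**Step 2: independent steps.** Only unread entries with $Y_{ij}<y_j$ can affect the search. Call these *candidates*. Restricted to $X_{ij}\le f_i+n^{-0.4}$, the candidates of man $i$ are within total variation distance $O(n^{-0.8}\sum y_j^2)=O(n^{-0.8})$ of a Poisson process. That process has intensity $1/(1-f_i)$ on $(f_i,\infty)\times(0,y_j)$ for each unread woman $j$. Add independent points of the same intensity for the women he has already read. Call these *void*; they are always passed over.

Run the search on the Poisson lists, accepting a non-void entry when it improves on the woman's current value. A *step* is the reading of one entry. We take $N=\lceil L\sqrt{2n}\rceil$ steps. They give independent, identically distributed triples $(J_k,V_k,E_k)$, in which:

- the woman $J_k$ has law $(p_j)$;
- her value $V_k$ for the reader is uniform on $(0,y_{J_k})$;
- the reader $i$ advances by $(1-f_i)E_k/Y^*$, with $E_k$ a standard exponential.

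Regard the women on the initial path as steps $J_{-q},\dots,J_0$. A positive step is *special* if it is void or repeats the woman of an earlier step. Each step is special with conditional probability at most $n^{-1/2+o(1)}$. So we may assume that there are $n^{o(1)}$ special steps, that no two are consecutive, and that step 1 is not special.

After a non-special step $k$, the next reader is $M^*(J_k)$. Hence each man reads $n^{o(1)}$ entries and q.s. advances by less than $n^{-0.4}$. Whether a man is ever consulted is independent of his own list. So this run agrees with the true search, except with probability $O(Nn^{-0.8})$.

We may also assume that
$$\text{no woman occurs in three steps, and the woman of a void step occurs in no other step.}\tag{4}$$
The first condition fails with probability at most $(N+q+1)^3\max p_j^2=n^{-1/2+o(1)}$.

For the second, a void step $l$ requires $M^*(J_{l-1})$ to have read $J_l$ before the pause. Fix $k\notin\{l-1,l\}$ and condition on $J_k$. Only $\tilde O(\sqrt n)$ men had read $J_k$, so the probability that this requirement holds with $J_l=J_k$ is $\tilde O(n^{-3/2})$. The sum over $k$ and $l$ is $n^{-1/2+o(1)}$. The same bound covers the event that $J_l=J_{l-1}$ for some $l$.

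**Step 3: rotations are erased loops.** Keep a stack of steps, initially $-q,\dots,0$. Push each new step $l$. If $J_l=J_k$ for an earlier step $k$ still on the stack, pop all steps above $k$.

We claim that, above its bottom element, the stack lists in path order those steps of the partners of the path women that lie beyond their present wives. We also claim that pops coincide with eliminations. Both follow by induction. If $l$ repeats a step $k$ on the stack, then by (4) that woman has not moved since $M^*$, and neither step is void. So she is on the path and accepts step $l$. This closes a rotation whose men made precisely the steps above $k$. Conversely, a rotation closes only at a woman on the path, and she has a step on the stack.

Thus each rotation comes with the candidates that its men pass over or move to. Suppose that $\rho$ is eliminated before $\rho'$, and that neither contains an initial step. Then
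$$\rho,\rho'\text{ have a relation of type 1 or 2}\iff\text{some woman occurs in a step of each.}\tag{5}$$

For type 1, both rotations move a man to the woman concerned. For type 2, $\rho$ moves a man to $j$, and the entry $(i,j)$ passed over in $\rho'$ is a candidate. Conversely, suppose that $j$ occurs in both. By (4), she keeps her partner from $M^*$ until $\rho$, so she accepts the step in $\rho$. If $\rho'$ moves a man to her, the relation has type 1. If it moves him past her, the relation has type 2.

**Step 4: continuous time.** Put $\tau_k=k\sqrt{2/n}$. By Lemma 6(a), each of
$$\sqrt2E_k/Y^*,\qquad\sqrt2\,(y_{J_k}-V_k),\qquad\sqrt{n/2}\;p_{J_k}$$
has mean $\sqrt{2/n}+O(n^{-1+o(1)})$ and variance $\tilde O(1/n)$. By Kolmogorov's inequality, we may assume that all three sequences of partial sums stay within $n^{-0.24}$ of $\tau_k$ for $1\le k\le N$.

After division by $\sqrt2$, the first two quantities are the contributions of step $k$ to the rise in $X$ and the fall in $Y$. The corrections due to the factors $1-f_i$, to void steps and to women occurring twice total at most $n^{-1/2+o(1)}$.

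Define $\sigma_{-q-1},\dots,\sigma_N$ as follows. Put $\sigma_0=0$. Put $\sigma_k-\sigma_{k-1}=\sqrt{n/2}\,p_{J_k}$ if $k$ is the first occurrence of its woman, and $\sigma_k=\sigma_{k-1}$ otherwise. Then $|\sigma_k-\tau_k|\le2n^{-0.24}$ for $k\ge0$, and $h_0=-\sigma_{-q-1}$ is $\tilde O(1)$.

Given the past, step $l$ repeats a first occurrence $k$ with probability exactly equal to the area of $(\sigma_{k-1},\sigma_k]\times(\tau_{l-1},\tau_l]$. We can therefore couple the steps, one at a time, with a unit-rate Poisson process $\Xi$ on $(-h_0,\infty)\times(0,\infty)$, so that repetitions correspond to points in these rectangles. The failure probability at each step is at most the square of the total area for that step. These probabilities sum to $n^{-1/2+o(1)}$.

We may assume that $\Xi$ has $n^{o(1)}$ points with coordinates below $3L$, and that all their coordinates are at least $n^{-1/5}$ from each other and from 0. Up to time $\tau_N$, the repetitions then correspond exactly to the points $(u,t)$ with $u<t$. The order of the coordinates is the order of the corresponding steps.

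Now define a continuous stack $A_t$, starting from $(-h_0,0]$ and adding each instant as it passes. At a point $(u,t)\in\Xi$ with $u\in A_{t-}$, erase the part above $u$. The length $\tilde H_t$ of $A_t$ is a Rayleigh process started from $h_0$. Let $T_\lambda$ be the set erased at its jump $\lambda$.

By the agreement of orders, these jumps correspond to the pops of Step 3, and hence to rotations $\rho_\lambda$. Each $T_\lambda$ is a union of $n^{o(1)}$ intervals. So the positive steps of $\rho_\lambda$ raise $X$ and lower $Y$ by $\operatorname{Leb}(T_\lambda\cap(0,\infty))/\sqrt2$, with total error at most $n^{-0.24+o(1)}$ over all $\lambda$.

Two rotations share a woman, in the sense of (5), exactly when a point of $\Xi$ with $u<t$ has one coordinate in each erased set. A point that causes an erasure joins that loop to its parent. Given $\tilde H$, the remaining points form a Poisson process on $\{u<t,\ u\notin A_{t-}\}$, since this region is never inspected in constructing $\tilde H$.

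Let $\mu$ be later than $\lambda$. If $T_\mu$ meets $(-\infty,t_\lambda]$, then $\mu$ reaches a new lowest level after $\lambda$. So $\mu$ is an iterated parent of $\lambda$, and a further arc between them is redundant. Otherwise, $T_\lambda\times T_\mu$ lies in the uninspected region. It then contains a point with probability $1-e^{-s_\lambda s_\mu}$, independently for different pairs.

Both orders are generated by arcs directed forwards in time. By (F2) and (5), on any time interval in which no initial step is popped, the rotations are therefore ordered by the rule of Section 3.1.

**Step 5: centring.** Let $M_t$ be the matching after the loops up to time $t$. The surviving part of the initial stack has length $m_t=\min_{u\le t}\tilde H_u$, so the erased positive times have measure $t-\tilde H_t+m_t$. The initial steps have contributions to $D$ that total $\tilde O(1)$ and, apart from the corrections already counted, are known at the pause. Hence
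$$D(M_t)=t-\tilde H_t-\theta_t+O(n^{-0.24+o(1)}),$$
where $\theta_t=L+\tilde O(1)$ is a function of $m_t$ and the history at the pause.

Put $t_1=L-L^{3/4}$, $t_2=L+L^{3/4}$ and $\theta=\theta_{t_1}$. With probability $1-O(L^{-1/4})$, the minimum $m_t$ is constant on $[t_1,t_2]$. Indeed, in the construction from $\Phi$, the lowest point with time in $(0,t_2]$ has a uniformly distributed time. On this event no initial step is popped during $[t_1,t_2]$, and $\theta_t=\theta$ throughout that interval.

The shift $\theta$ is determined by time $t_1$, and $\theta-\Lambda-t_1\ge L^{3/4}/2$. By the Markov property and (R1), we can couple $(\tilde H_{\theta+t})_{t\ge-\Lambda}$ to equal the stationary process $H$, except with probability $o(L^{-1/4})$. We then couple the orders to agree as well. Taking $M^\pm=M_{\theta\pm\Lambda}$ completes the proof. ∎

## D Proofs of Theorems 1 and 3

Work on the event $G$ that the conclusions of Lemmas 6 and 7 and Proposition 8 hold, and that $H_{\pm\Lambda}\le\ln n$. Then $\mathbb P(G)=1-O(L^{-1/4})$ and $D(M^\pm)=\pm\Lambda+O(\ln n)$.

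Let $M$ be stable with $|D(M)|\le\Lambda/2$. Then $w(\mathcal R(M^+)\setminus\mathcal R(M))\ge\Lambda/3$, so Lemma 7 gives $w(\mathcal R(M)\setminus\mathcal R(M^+))=\tilde O(1/\Lambda)$. The same bound holds for $\mathcal R(M^-)\setminus\mathcal R(M)$. Thus $M$ differs from $(M\vee M^-)\wedge M^+$ by rotations of total weight $o(1)$.

Let $\mathcal I(M)$ be the ideal between $\mathcal I_{-\Lambda}$ and $\mathcal I_\Lambda$ that corresponds to this last matching. Uniformly over stable $M,M'$ with $|D|\le\Lambda/2$, Proposition 8 gives
$$D(M)=\operatorname{pos}(\mathcal I(M))+o(1),\tag{6}$$
$$X(M)+Y(M)=X(M')+Y(M')+o(1),\tag{7}$$
$$w(\mathcal R(M)\triangle\mathcal R(M'))=w(\mathcal I(M)\triangle\mathcal I(M'))+o(1).\tag{8}$$

**Proof of Theorem 1.** Fix $r$. By Lemma 6(b) and (6), each point of $K_n\cap[-r,r]$ is within $o(1)$ of $K$.

Conversely, let $\mathcal I$ have position in $[-r,r]$. By Lemma 4(c), replacing it by $(\mathcal I\cup\mathcal I_{-\Lambda})\cap\mathcal I_\Lambda$ changes its position by an amount that tends to 0 in probability, uniformly in $\mathcal I$. The new ideal corresponds to a stable matching. By Proposition 8 and Lemma 6(b), its position is within $o(1)$ of $K_n$. This proves the convergence of the distance functions, and hence of $S_n/n$.

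On $G$, the matching corresponding to $\mathcal I_0$ shows that $S_n/n\le2H_0+1$. By (3) and Lemma 6(b), $S_n/n=\tilde O(1)$ q.s., and $S_n\le n^2$ always. So the complement of $G$ contributes $o(1)$ to $\mathbb ES_n/n$. The sequence is therefore uniformly integrable, and the means converge.

By Theorem 2, $\mathbb P(0\in K)=0$. So $S>0$ almost surely, and $K$ has measure zero by stationarity. For $d>0$, the set of points at distance exactly $d$ from $K$ is countable. By stationarity it almost surely misses 0, so the law of $S$ has no atoms. ∎

**Proof of Theorem 3.** The midpoints of the gaps also form a countable stationary set. So almost surely $K$ has a unique point $z$ nearest to 0. This point is non-zero and is an endpoint of a gap. By Lemma 5, it is the position of a unique ideal $\mathcal I^*$. The compactness in Lemma 4(c) gives, almost surely,
$$\sup\{w(\mathcal I\triangle\mathcal I^*):|\operatorname{pos}(\mathcal I)|\le|z|+\gamma\}\to0\quad\text{as }\gamma\downarrow0.\tag{9}$$

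Call a stable matching *optimal* if it is sex-equal or balanced. Below, $o(1)$ denotes an error tending to 0 in probability, uniformly over optimal matchings. We first show that every optimal $M$ satisfies
$$|D(M)|\le|z|+o(1).\tag{10}$$
For sex-equal matchings, this follows from the proof of Theorem 1.

By Lemma 6(b), every stable matching satisfies
$$\frac{\max\{c_U,c_W\}}n=\frac{X+Y}2+\frac{|D|}{\sqrt2}+\tilde O(n^{-1/4})(1+|D|).\tag{11}$$
By Lemma 6(a), we always have $(X+Y)/2\ge\sqrt{XY}\ge\sqrt n-\tilde O(1)$, while (11) is at most $\sqrt n+\tilde O(1)$ for a sex-equal matching. Hence a balanced matching has $|D|=\tilde O(1)$. We may therefore apply (7) to it and a sex-equal matching. Comparing the two in (11) gives (10).

Now let $M$ and $M'$ be optimal. By (6), (8), (9) and (10), their sets of rotations differ by weight $o(1)$, and $D(M)=z+o(1)$. So, with probability tending to 1, the imbalances of $M$, $M'$, $M\vee M'$ and $M\wedge M'$ all have the sign of $z$, for every such pair.

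Suppose that $z<0$. If $M\vee M'\ne M$, then $M\vee M'$ has larger $c_U$ and smaller $c_W$ than $M$, and still has $c_U<c_W$. It is then strictly better than $M$ under both objectives, which is a contradiction. Hence $M=M\vee M'$, and likewise $M'=M\vee M'$. If $z>0$, the same argument applies to $M\wedge M'$. In both cases $M=M'$, so there is exactly one optimal matching. ∎
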